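# A Short Proof of the Error Bound for Gradient Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Nguyen, Chin and Tran on gradient matching pursuit (GradMP), for an arbitrary set of atoms and a loss satisfying restricted strong convexity and smoothness. The proof rests on one comparison: the estimation step does at least as well as a gradient step on the identified atoms. Neither of the two original lemmas is needed, and both the decay rate and the additive error improve. As in the original proof, smoothness at level $2k$ is applied to $2k$-sparse increments from $k$-sparse points. The originally printed definition instead concerns pairs of $2k$-sparse points. Under that wording, we prove the same bound for quadratic losses and for orthonormal bases, and we show that the original bound is false in general.

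## 1 Introduction

Many recovery problems in signal processing and statistics ask for a parameter that fits the data and is built from a few elements of a prescribed set $\mathcal D$ of atoms. They take the form

$$
\min_x \mathcal L(x)\quad\text{subject to}\quad \|x\|_{0,\mathcal D}\le k, \tag{1}
$$

where $\mathcal L:\mathbb R^n\to\mathbb R$ is differentiable, possibly nonconvex, and $\|x\|_{0,\mathcal D}$ is the least number of atoms whose span contains $x$.

Nguyen, Chin and Tran [10] introduced the GradMP algorithm for this problem. Their main result, Theorem 1 of [10], states that for every feasible $x^\star$,

$$
\|x^{t+1}-x^\star\|\le \gamma\|x^t-x^\star\|+\frac{\lambda_{4k}}{\rho^-_{4k}}\left(2\sqrt{\frac{\rho^+_{4k}}{\rho^-_{4k}}}+\frac32\right),
\qquad
\gamma=2\sqrt{\frac{\rho^+_{4k}(\rho^+_{2k}-\rho^-_{2k})}{(\rho^-_{4k})^2}}. \tag{2}
$$

Here $\rho_s^-$ and $\rho_s^+$ are restricted convexity and smoothness parameters, and $\lambda_{4k}$ measures $\nabla\mathcal L(x^\star)$ in sparse directions.

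Their proof is organized around the distance from $x^\star$ to the subspace selected by the algorithm. One lemma bounds this distance by the current error, and another bounds the error of the estimation step by this distance. We show that the distance need not be considered at all. The selected subspace contains a gradient step from $x^t$, and the loss at that point already controls the next error. This proves a stronger form of (2), under the conditions that the proof in [10] uses. Section 2.1 states these conditions and explains how they differ from the printed ones.

**Some examples.** When $\mathcal D$ is the standard basis and the loss is least squares, GradMP is CoSaMP [9]. Taking all rank-one matrices as atoms gives ADMiRA [7]. Redundant dictionaries and blocks of coordinates are also allowed, since our main theorem assumes neither finiteness nor incoherence of $\mathcal D$.

**Connections to previous work.** The separate treatment of identification and estimation comes from Needell and Tropp [9]. It is also followed by Bahmani, Raj and Boufounos [1] for general losses and by Tirer and Giryes [12] for unions of subspaces. The stochastic and federated extensions of GradMP [11, 6] build on the argument of [10]. In particular, the rate in [11] retains the factor $\sqrt{\rho^+_{4k}/\rho^-_{4k}}$ that is removed here.

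The ingredients of our proof are known. Comparing a quadratic upper model at a gradient step with its value at $x^\star$ is the method used for hard thresholding by Garg and Khandekar [3], Meka, Jain and Dhillon [8], and Blumensath [2]. Jain, Tewari and Dhillon [4] and Jain, Tewari and Kar [5] analyze two-stage thresholding in the standard basis through loss values. The passage from a loss bound to a distance bound is standard (see [5, Theorem 3]), and the pruning argument is that of [9].

Closest to our argument is inequality (15) of [10] itself. It bounds the loss at a normalized gradient step, and is then converted into a bound on a projection residual. Our observation is that such a step is a competitor in the estimation step, so that its loss bound passes directly to the estimate. We know of no earlier proof of (2) along these lines. No cited result is assumed below.

**Roadmap.** Section 2 contains the algorithm, the conditions, the theorem and its complete proof. Section 3 treats the printed form of the smoothness condition, and Section 4 concludes. The Appendix serves Section 3 only.

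**Notation.** The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices and tensors. Atoms are nonzero. For an index set $\Omega$, we write $V_\Omega$ for the span of the corresponding atoms and $P_\Omega$ for the orthogonal projection onto it. The set of $s$-sparse vectors is $\Sigma_s=\bigcup_{|\Omega|\le s}V_\Omega$. For a differentiable function $f$, put

$$
B_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$

## 2 Gradient matching pursuit algorithm

We recall the algorithm of [10]. As there, the maxima and the minimum are assumed to be attained. Ties may be broken arbitrarily.

**Algorithm 1 (GradMP).** Start from $|\Lambda^0|\le k$ and $x^0\in V_{\Lambda^0}$, for instance $\Lambda^0=\emptyset$ and $x^0=0$. For $t=0,1,\dots$, perform the following steps.

$$
\begin{aligned}
&\text{proxy:} && u=\nabla\mathcal L(x^t)\\
&\text{identify:} && \Gamma\in\operatorname{argmax}\{\|P_\Omega u\|:|\Omega|\le 2k\}\\
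&\text{merge:} && \widehat\Gamma=\Gamma\cup\Lambda^t\\
&\text{estimate:} && b\in\operatorname{argmin}\{\mathcal L(x):x\in V_{\widehat\Gamma}\}\\
&\text{prune:} && \Lambda^{t+1}\in\operatorname{argmax}\{\|P_\Omega b\|:|\Omega|\le k\}\\
&\text{update:} && x^{t+1}=P_{\Lambda^{t+1}}b
\end{aligned}
$$

### 2.1 Conditions on the loss function

**Definition 1 ($\mathcal D$-RSC).** The loss is restricted strongly convex at level $s$, with parameter $\rho^-_s>0$, if

$$
B_{\mathcal L}(y,x)\ge\rho^-_s\|y-x\|^2\qquad\text{whenever } x,y\in V_\Omega \text{ and } |\Omega|\le s. \tag{3}
$$

**Definition 2 ($\mathcal D$-RSS).** The loss is restricted strongly smooth at level $s$, with parameter $\rho^+_s>0$, if

$$
B_{\mathcal L}(x+z,x)\le\rho^+_s\|z\|^2\qquad\text{whenever } x\in\Sigma_k \text{ and } z\in\Sigma_s. \tag{4}
$$

Testing both conditions at $x=0$ shows that $\rho_s^-\le\rho_s^+$.

In [10], both inequalities are printed for all pairs of points of $\Sigma_s$. Definition 1 asks for less than this. Definition 2 is the form in which smoothness at level $2k$ is actually used there: between (14) and (15) of [10], the parameter $\rho^+_{2k}$ is applied to $x^t$ and $x^t+z$ with $z\in V_\Gamma$, although $x^t+z$ may need $3k$ atoms. Section 3 shows that no proof can obtain (2) in general from the printed wording alone.

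### 2.2 Performance guarantee

**Theorem 1.** *Let $\mathcal D$ be any set of atoms. Suppose that $\mathcal L$ satisfies (3) at levels $2k$ and $4k$, and (4) at level $2k$. Let $x^\star\in\Sigma_k$ and $\lambda_{4k}=\sup_{|\Omega|\le4k}\|P_\Omega\nabla\mathcal L(x^\star)\|$. Then, for every $t\ge0$, Algorithm 1 satisfies*

$$
\|x^{t+1}-x^\star\|\le\gamma_0\|x^t-x^\star\|+\frac{2\lambda_{4k}}{\rho^-_{4k}},
\qquad
\gamma_0=2\sqrt{\frac{\rho^+_{2k}-\rho^-_{2k}}{\rho^-_{4k}}}. \tag{5}
$$

Summing a geometric series gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\gamma_0<1$, then*

$$
\|x^t-x^\star\|\le\gamma_0^t\|x^0-x^\star\|+\frac{2\lambda_{4k}}{(1-\gamma_0)\rho^-_{4k}}.
$$

Three remarks are in order.

1) Inequality (5) implies (2). Indeed, $\kappa=\rho^+_{4k}/\rho^-_{4k}\ge1$, so $\gamma=\sqrt\kappa\,\gamma_0\ge\gamma_0$ and $2\sqrt\kappa+\frac32>2$. Smoothness at level $4k$ is not needed for (5).

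2) As in [10], the point $x^\star$ is any feasible point. It need not minimize the loss.

3) The initialization serves only to ensure $x^t\in V_{\Lambda^t}$, on which [10] also relies. The update step guarantees this for $t\ge1$, so from an arbitrary $x^0$ the bound holds for all $t\ge1$.

**Proof of Theorem 1.** Let $x^\star\in V_T$ with $|T|\le k$. Then $\Delta=x^\star-x^t$ lies in $V_R$, where $R=T\cup\Lambda^t$ has at most $2k$ elements. The gradient step $y=x^t-P_\Gamma u/(2\rho^+_{2k})$ lies in $V_{\widehat\Gamma}$, over which $b$ minimizes the loss. Hence

$$
\begin{aligned}
\mathcal L(b)\le\mathcal L(y)
&\le\mathcal L(x^t)-\|P_\Gamma u\|^2/(4\rho^+_{2k}) &&\text{by (4)}\\
&\le\mathcal L(x^t)-\|P_R u\|^2/(4\rho^+_{2k}) &&\text{by the choice of }\Gamma\\
&\le\mathcal L(x^t)+\langle u,\Delta\rangle+\rho^+_{2k}\|\Delta\|^2 &&\text{as }\|P_Ru+2\rho^+_{2k}\Delta\|^2\ge0\\
&\le\mathcal L(x^\star)+(\rho^+_{2k}-\rho^-_{2k})\|\Delta\|^2 &&\text{by (3)}.
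\end{aligned}\tag{6}
$$

Put $r=\|b-x^\star\|$. Both $b$ and $x^\star$ lie in $V_{\widehat\Gamma\cup T}$, and $|\widehat\Gamma\cup T|\le4k$. By (3) and the Cauchy–Schwarz inequality,

$$
\mathcal L(b)\ge\mathcal L(x^\star)-\lambda_{4k}r+\rho^-_{4k}r^2. \tag{7}
$$

Together, (6) and (7) give $r\,(r-\lambda_{4k}/\rho^-_{4k})\le(\gamma_0\|\Delta\|/2)^2$. The smaller factor on the left is therefore at most $\gamma_0\|\Delta\|/2$, that is,

$$
2r\le\gamma_0\|\Delta\|+2\lambda_{4k}/\rho^-_{4k}.
$$

Finally, by Pythagoras' theorem, $x^{t+1}$ is a nearest point to $b$ in $\Sigma_k$. Since $x^\star\in\Sigma_k$, we get $\|x^{t+1}-b\|\le r$, and so $\|x^{t+1}-x^\star\|\le2r$. ∎

## 3 An alternative form of the smoothness condition

The conditions as printed in [10] read

$$
\rho^-_s\|y-x\|^2\le B_{\mathcal L}(y,x)\le\rho^+_s\|y-x\|^2\qquad\text{for all }x,y\in\Sigma_s. \tag{8}
$$

The next two statements describe what holds under this wording. Their proofs are in the Appendix.

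**Proposition 1.** *Assume (8) for $s\le 4k$, and let $x^\star\in\Sigma_k$.*

*(a) For every $\mathcal D$ and $\mathcal L$, inequality (5) holds with $\rho^+_{3k}$ in place of $\rho^+_{2k}$.*

*(b) If $\mathcal L$ is quadratic, or if $\mathcal D$ is an orthonormal basis, then (5) and (2) hold unchanged.*

**Proposition 2.** *For $k=1$, there are five atoms in $\mathbb R^4$, a smooth strongly convex loss satisfying (8), and a point $x^\star\in\Sigma_1$ such that GradMP, started from $x^0=0$ and $\Lambda^0=\emptyset$, violates (2) at $t=1$.*

## 4 Conclusion and discussions

Under conditions (3) and (4), the GradMP error bound follows from one upper bound and one lower bound on the single number $\mathcal L(b)$. The proof in [10] passes from loss values to a projection residual and then back to loss values, and the return costs the factor $\sqrt{\rho^+_{4k}/\rho^-_{4k}}$. Omitting this round trip removes both lemmas and that factor. We do not claim that the constants in (5) are optimal, and analyses specific to least squares can give better ones.

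## 5 Appendix

### 5.1 Proof of Proposition 1

Condition (8) implies (3). If $x\in\Sigma_k$ and $z\in\Sigma_{2k}$, then $x$ and $x+z$ lie in $\Sigma_{3k}$. Thus (4) holds at level $2k$ with the parameter $\rho^+_{3k}$ of (8), which proves (a). For a quadratic loss, $B_{\mathcal L}(x+z,x)=B_{\mathcal L}(z,0)$, so (4) holds with the parameter $\rho^+_{2k}$ of (8).

Now let $\mathcal D$ be an orthonormal basis, and use coordinates in this basis. Put $v=x^t-u/(2\rho^+_{2k})$ and

$$
Q(y)=\langle u,y-x^t\rangle+\rho^+_{2k}\|y-x^t\|^2=\rho^+_{2k}\|y-v\|^2+\text{const}.
$$

A minimizer $y$ of $Q$ over $\Sigma_k$ is obtained by keeping $k$ coordinates of $v$ of largest magnitude.

We can choose $y\in V_{\widehat\Gamma}$. This is clear if $u$ vanishes outside $\Gamma$. Otherwise $|\Gamma|=2k$, so $\Gamma\setminus\Lambda^t$ contains at least $k$ indices $j$. Since $x^t$ vanishes outside $\Lambda^t$, each of them satisfies $|v_j|\ge|v_i|$ for all $i\notin\widehat\Gamma$.

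As $x^t$ and $y$ are both $k$-sparse, (8) gives

$$
\mathcal L(b)\le\mathcal L(y)\le\mathcal L(x^t)+Q(y)\le\mathcal L(x^t)+Q(x^\star).
$$

This is the third line of (6), and the rest of the proof of Theorem 1 applies unchanged. ∎

### 5.2 Proof of Proposition 2

*Construction.* Let $0<\theta\le\frac12$ and $N>20$. Put $w=e_2+\theta e_4$ and $\sigma=1/(1+\theta^2)\in[\frac45,1)$. The atoms are

$$
d_1=Ne_1,\quad d_2=Ne_1+\sigma e_2,\quad d_3=Ne_1+e_2,\quad d_4=e_3,\quad d_5=e_3+N^{-2}w,
$$

and $x^\star=d_3$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $(-\frac14,\frac14)$. Define

$$
\mathcal L(y)=\|y-x^\star\|^2+g(y)-2\theta h(y),
$$

where

$$
g(y)=2(y_2-y_3)\varphi(\|y\|/N),\qquad h(y)=y_4\psi(y),\qquad
\psi(y)=\varphi(y_1/N-1)\varphi(y_2)\varphi(y_3/N)\varphi(y_4).
$$

All implied constants below depend only on $\varphi$. The Hessian of $g$ is $O(1/N)$ by scaling, and the first and second derivatives of $\psi$ and $h$ are $O(1)$. We may thus fix $\theta$ so small that $I\preceq\nabla^2\mathcal L\preceq3I$ for all large $N$. Then (8) holds with $\rho^-_4=\frac12$ and $\rho^+_4=\frac32$.

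*The parameters at level 2.* Let $y,y'\in\Sigma_2$ and $\ell=\|y'-y\|$. We claim that

$$
B_h(y',y)=O(\ell^2/N). \tag{9}
$$

If neither point lies in the closed support of $h$, the left side is zero. If $\ell\ge N/4$, the claim follows from $B_h(y',y)=O(\ell)$. So assume that one point lies in the support and that $\ell<N/4$.

Both points then have first coordinate at least $N/2$ and third coordinate at most $N/2$ in magnitude. Any such point $p\in\Sigma_2$ either lies in $\operatorname{span}(e_1,e_2)$ or has the form

$$
p=\alpha d_i+p_3d_j,\qquad \alpha\ge\tfrac12,\quad i\in\{1,2,3\},\quad j\in\{4,5\}. \tag{10}
$$

In both cases $|p_4|\le|p_3|/N^2\le1/N$. By the product rule,

$$
B_h(y',y)=y_4B_\psi(y',y)+(y_4'-y_4)\bigl(\psi(y')-\psi(y)\bigr).
$$

The first term is $O(\ell^2/N)$. Both factors of the second term are $O(\ell)$, so it suffices to show that one of them is $O(\ell/N)$.

- If $\ell\ge\frac1{10}$, then $|y_4'-y_4|\le2/N\le20\ell/N$.
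- If one point lies in $\operatorname{span}(e_1,e_2)$, then $|y_4'-y_4|\le|y_3'-y_3|/N^2\le\ell/N^2$.
- Otherwise both points have the form (10), with $|p_2|\le\frac14+\frac1{10}$. If $i\ne1$, then $p_2\ge\frac25-\frac1N$, which is impossible. So $i=1$, and $|p_2|,|p_4|\le1/N$. At both points $\psi(p)=\varphi(p_1/N-1)\varphi(p_3/N)$, whence $\psi(y')-\psi(y)=O(\ell/N)$.

This proves (9). Consequently (8) holds with $\rho_2^\pm=1\pm O(1/N)$, and the rate in (2) is $\gamma=O(N^{-1/2})$.

*The first iteration.* We have $\nabla\mathcal L(0)=-2(Ne_1+e_3)$. The only pair of atoms whose span contains this vector is $\{d_1,d_4\}$, so $V_{\widehat\Gamma}=\operatorname{span}(e_1,e_3)$. Near $d_1$ we have $g=0$ and $\psi=1$, so $\nabla\mathcal L(d_1)=-2w$, which is orthogonal to $V_{\widehat\Gamma}$. By strict convexity $b=d_1$. Hence $x^1=d_1$ and $\Lambda^1=\{1\}$.

*The second iteration.* Now $u=-2w$, and the only pair whose span contains $w$ is $\{d_4,d_5\}$. Thus $V_{\widehat\Gamma}=\operatorname{span}(e_1,e_3,w)$. The projection of $x^\star$ onto this space is

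$$
Ne_1+\sigma w=d_2+\sigma\theta e_4.
$$

Both $g$ and $h$ vanish near this point, so it is the minimizer $b$. Its projection onto $\operatorname{span}(e_1,e_2)$ is $d_2$, at distance $\sigma\theta$, while its distance to $\operatorname{span}(d_4,d_5)$ is at least $N$. Hence $x^2=d_2$.

Finally, $g$ and $h$ vanish near $x^\star$, so $\lambda_4=0$. We have $\|x^1-x^\star\|=1$ and $\|x^2-x^\star\|=1-\sigma$. Inequality (2) would therefore give $1-\sigma\le\gamma=O(N^{-1/2})$, which is false for large $N$. ∎

## References

[1] S. Bahmani, B. Raj, and P. Boufounos. Greedy sparsity-constrained optimization. arXiv:1203.5483, 2012.

[2] T. Blumensath. Compressed sensing with nonlinear observations and related nonlinear optimisation problems. arXiv:1205.1650, 2012.

[3] R. Garg and R. Khandekar. Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. In *Proc. ICML*, 2009.

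[4] P. Jain, A. Tewari, and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.

[5] P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137, 2014.

[6] H. Jeong, D. Needell, and J. Qin. Federated gradient matching pursuit. arXiv:2302.10755, 2023.

[7] K. Lee and Y. Bresler. ADMiRA: atomic decomposition for minimum rank approximation. *IEEE Trans. Inform. Theory*, 56, 2010.

[8] R. Meka, P. Jain, and I. S. Dhillon. Guaranteed rank minimization via singular value projection. arXiv:0909.5457, 2009.

[9] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26, 2009.

[10] N. H. Nguyen, S. Chin, and T. D. Tran. A unified iterative greedy algorithm for sparsity-constrained optimization. Manuscript.

[11] N. Nguyen, D. Needell, and T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088, 2014.

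[12] T. Tirer and R. Giryes. Generalizing CoSaMP to signals from a union of low dimensional linear subspaces. arXiv:1703.01920, 2017.
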